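\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\G}{\mathcal{G}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\se}{\mathsf{e}}
\newcommand{\dist}{\mathsf{dist}}
\newcommand{\rc}{\rho_{\mathsf{c}}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathrm{T}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diam}{diam}

\title{Hypothesis Testing for Generalized Thurstone Models\\ in Spectral Norm}
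\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this work, we ask how far a matrix of pairwise comparison probabilities must lie, in spectral norm, from the class of generalized Thurstone models before the discrepancy can be detected. For $n$ agents and $k$ comparisons per observed pair, Makur and Singh showed that a squared distance of order $n/k$ suffices, and they left lower bounds open. We prove that on every observation graph the squared critical threshold is $\Omega(\Gamma/k)$, where $\Gamma=\max_{I,J}\se(I,J)^{3/2}/(|I||J|)$ and $\se(I,J)$ counts the edges between two sets of agents. We attain this bound up to logarithmic factors whenever only boundedly many singular values of the adjacency matrix exceed $\Gamma$, for analytic choice functions, $k\gtrsim\log n$, and a sufficiently large parameter space. On Erd\H{o}s--R\'enyi graphs of average degree $d=n^\gamma$, we determine the squared threshold up to constants for all $k\ge3$: it is $\sqrt{d\log n}/k$ if $\gamma<1/2$ and $d^{3/2}/(k\sqrt n)$ if $\gamma>1/2$. Both rates are polynomially smaller than $d/k$, the squared spectral norm of the sampling noise.
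\end{abstract}

\section{Introduction}

Rankings of players, products, and language models are often obtained by fitting a \emph{generalized Thurstone model} (GTM) to pairwise comparisons. Such a model gives each agent $i\in[n]$ a utility $w_i$ and declares that $i$ beats $j$ with probability $F(w_i-w_j)$, for a known choice function $F$. The Gaussian and logistic distribution functions give the Thurstone and Bradley--Terry--Luce (BTL) models.

Makur and Singh \cite{MS25} developed a minimax theory for checking this assumption. Let $P$ be the matrix of true comparison probabilities on an observation graph $\G$, and let $\sF(w)$ be the matrix predicted by the utilities $w$. The problem is to decide between
\begin{equation}\label{eq:problem}
\begin{aligned}
H_0&:\ P=\sF(w)\text{ for some }w,\\
H_1&:\ \|P-\sF(w)\|\ge\rho\text{ for all }w.
\end{aligned}
\end{equation}
Their main results use the Frobenius norm. They also consider the spectral norm, which controls the aggregate misfit between any two groups of agents. For this norm, they deduce that $\rho^2=O(n/k)$ suffices when each observed pair is compared $k$ times, and they pose lower bounds as an open problem \cite[Appendix G]{MS25}. This leads to our question: \emph{How far can this bound be improved, and which feature of the graph sets the limit?}

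There is a natural guess. If all degrees are about $d\ge\log n$, the sampling noise has squared spectral norm of order $d/k$, and the obvious test succeeds at that separation. The guess is correct for dense graphs, but it fails polynomially for sparse random graphs. When $d=n^{\gamma}$ with $\gamma<1/2$, for instance, the answer is $\sqrt{d\log n}/k$. The reason is that a matrix supported on such a graph cannot have a large spectral norm unless one of its rows or columns, or the whole matrix, has a detectably large sum of squares.

\subsection{Main Contributions}

Write $\rc$ for the critical threshold of \eqref{eq:problem} in spectral norm. Our results, summarized in Table~\ref{tab}, are as follows.
\begin{enumerate}
\item We identify a graph parameter $\Gamma$ and prove that $\rc^2=\Omega(\Gamma/k)$ for every connected graph and every $k$ (Theorem~\ref{thm:lower}). Together with a plug-in bound, this gives the exact order of $\rc$ for complete graphs and for all bounded-degree graphs, and hence for the four families treated in \cite{MS25}.
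\item We construct a test showing that $\rc^2=\tilde O(r^2(\Gamma+\sigma_{r+1})/k)$ for every connected graph and every $r$, where $\sigma_{r+1}$ is the $(r+1)$th singular value of the adjacency matrix (Theorem~\ref{thm:upper}). So $\Gamma$ gives the correct rate, up to logarithms, for planar graphs, near-Ramanujan graphs, and block models, among others.
\item For Erd\H{o}s--R\'enyi graphs, we prove bounds that match up to constants, even with three comparisons per pair, and that change form at average degree $\sqrt n$ (Theorem~\ref{thm:ER}).
\end{enumerate}

\begin{table}[t]
\centering
\caption{Order of $k\rc^2$ in spectral norm. The earlier bound \cite{MS25} is $O(n)$ in every row. The cited statements give the conditions on $F$, $k$, and the parameter space.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Graph Type & $k\rc^2$ & Statement\\
\midrule
Complete graph & $\Theta(n)$ & Corollary~\ref{cor:exact}\\
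Bounded degree (e.g., cycle, toroidal grid) & $\Theta(\min\{k,\log n\})$ & Corollary~\ref{cor:exact}\\
Erd\H{o}s--R\'enyi, $d=n^\gamma$, $0<\gamma<1/2$ & $\Theta(\sqrt{d\log n})$ & Theorem~\ref{thm:ER}\\
Erd\H{o}s--R\'enyi, $d=n^\gamma$, $1/2<\gamma<1$ & $\Theta(d^{3/2}/\sqrt n)$ & Theorem~\ref{thm:ER}\\
Planar graph & $\tilde\Theta(\sqrt{\dmax})$ & Corollary~\ref{cor:classes}\\
Complete bipartite graph $K_{s,t}$ & $\tilde\Theta(\sqrt{st})$ & Corollary~\ref{cor:classes}\\
Any graph with $\sigma_{r+1}=\tilde O(\Gamma)$ for bounded $r$ & $\tilde\Theta(\Gamma)$ & Corollary~\ref{cor:classes}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Related Literature}

Besides \cite{MS25}, minimax testing for comparison data has been studied for the BTL model \cite{MS24}, for independence of irrelevant alternatives \cite{SU19}, and for two samples \cite{RBSS22}. These works measure separation entrywise, in $\ell^1$ or $\ell^2$. Recent tests of fit and of rankability \cite{SD26,LL26} use the projection of comparison data onto utility differences, as in HodgeRank \cite{JLYY11}. We use the same projection. We are not aware of an earlier lower bound for \eqref{eq:problem} in spectral norm.

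Two works on spectral separation are close to ours. Ghoshdastidar, Gutzeit, Carpentier, and von Luxburg \cite{GGCL20} compare two populations of random graphs when every pair of vertices is observed. For dense probability matrices they obtain the separation $\sqrt{n/k}$ up to logarithms, and the complete graph case of our lower bound is the analogue of theirs. Cai and Wu \cite{CW20} detect a matrix with sparse rows and columns and \emph{unknown} support by combining a global $\chi^2$-test with a spectral scan. In our problem the support is known, and its geometry determines the rate.

Several of our tools are borrowed. The lower bounds use the second moment method \cite{IS03}, and the split-sample quadratic statistics are of the kind used in \cite{GGCL20}. Removing bias by polynomial approximation is standard in functional estimation \cite{LNS99}; see \cite{NP05} for analytic functions of a Bernoulli parameter. Lemma~\ref{lem:containers} is a variant of the graph container method of Kleitman and Winston and of Sapozhenko, surveyed in \cite{Sam15}. Passing from singular vectors to indicator vectors is familiar from converses to the expander mixing lemma \cite{BL06,Lev15}.

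\section{Formal Model and Setup}

We adopt the model of \cite{MS25}. The observation graph $\G=([n],\cE)$ is connected, has $n\ge2$ vertices and no loops, and is known to the tester. Its edge set $\cE$ is a symmetric set of ordered pairs. We write $E$ for its adjacency matrix, $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $E$ (padded with zeros), $N(i)$ for the neighborhood of $i$, $d_i=|N(i)|$, and $\dmax=\max_id_i$. For $I,J\subseteq[n]$, let $\se(I,J)=|\cE\cap(I\times J)|$.

Let $\R^\cE$ be the space of $n\times n$ matrices that vanish outside $\cE$. For a matrix $M$, the symbols $\|M\|_2$, $\|M\|_\F$, and $\|M\|_\infty$ denote the spectral, Frobenius, and entrywise maximum norms. The matrix $|M|$ holds the absolute values of the entries, and $M_B$ retains only the entries in a set $B$ of pairs. A tilde, as in $\tilde O$, hides powers of $\log n$.

\subsection{Comparison Models and Assumptions}

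A \emph{pairwise comparison model} is a matrix $P\in\R^\cE$ of probabilities. For each $(i,j)\in\cE$, we observe $k$ Bernoulli variables with mean $P_{ij}$, and all observations are independent. As in \cite{MS25}, the order within a pair may matter, so $P_{ij}+P_{ji}$ need not equal $1$. The GTM with utilities $w\in\R^n$ is the matrix $\sF(w)\in\R^\cE$ with entries $F(w_i-w_j)$ on $\cE$.

\begin{assumption}[Choice Function and Dynamic Range]\label{ass}
The distribution function $F$ is twice continuously differentiable, with $F(-t)=1-F(t)$ and $0<F'\le\beta$. There is a constant $\delta\in(0,1/2)$ such that all models considered have $P_{ij}\in[\delta,1-\delta]$ on $\cE$.
\end{assumption}

This assumption is in force throughout. The logistic and Gaussian choice functions satisfy it, and both are real analytic. We set $a=F^{-1}(1-\delta)$.

\subsection{Minimax Formulation}

For $b\in[a/2,\infty]$, let $\mathcal W_b=\{w\in\R^n:\|w\|_\infty\le b,\ w^\T\one=0\}$. The \emph{separation distance} is
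\[
\dist(P)=\inf_{w\in\mathcal W_b}\|P-\sF(w)\|_2 .
\]
With $b=\infty$, this is the distance to the class of all GTMs. Let $\mathcal M_0$ consist of the models of the form $\sF(w)$ with $w\in\mathcal W_b$, and let $\mathcal M_1(\rho)$ consist of the models with $\dist(P)\ge\rho$. The minimax risk and the critical threshold are
\[
\mathcal R(\rho)=\inf_\varphi\Big\{\sup_{P\in\mathcal M_0}\P_P(\varphi=1)+\sup_{P\in\mathcal M_1(\rho)}\P_P(\varphi=0)\Big\},\qquad
\rc=\inf\{\rho>0:\mathcal R(\rho)\le\tfrac12\}.
\]
Here $\varphi$ ranges over randomized tests, and an empty supremum is zero. In the normalization of \cite{MS25}, the threshold is $\varepsilon_{\mathsf c}=\rc/n$. Unless stated otherwise, constants depend only on $F$ and $\delta$.

\section{Main Results}

We begin with the graph parameter and the test statistics. We then give upper and lower bounds for general graphs, and finally specialize to random graphs.

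\subsection{Graph Parameter and Test Statistics}

\begin{definition}[Graph Parameter]
The parameter $\Gamma$ of the observation graph is
\[
\Gamma=\max_{\emptyset\ne I,J\subseteq[n]}\frac{\se(I,J)^{3/2}}{|I|\,|J|}.
\]
\end{definition}

For intuition, perturb a GTM by $\pm\eta$ on the edges from $I$ to $J$, with a sign pattern of rank one. The perturbation has spectral norm at least $\eta\,\se(I,J)/\sqrt{|I||J|}$. A $\chi^2$-test on these edges misses it until $\eta^2$ reaches $1/(k\sqrt{\se(I,J)})$. Eliminating $\eta$ gives the ratio in the definition. Considering a star and the whole graph, and using $\se(I,J)\le\min\{|I||J|,\sigma_1\sqrt{|I||J|}\}$, we obtain
\begin{equation}\label{eq:Gamma}
\max\big\{\sqrt{\dmax},\ |\cE|^{3/2}/n^2\big\}\le\Gamma\le\sigma_1 .
\end{equation}

\noindent\textbf{Test statistics:} Define $\nabla:\R^n\to\R^\cE$ by $(\nabla w)_{ij}=w_i-w_j$. Its adjoint is $(\dv M)_i=\sum_j(M_{ij}-M_{ji})$. Let $\Pi$ be the orthogonal projection of $\R^\cE$ onto the kernel of $\dv$, so that $\Pi\nabla=0$. From disjoint parts of the data, we will build two matrices $Y,Y'\in\R^\cE$ whose common mean $\vartheta$ is very close to the range of $\nabla$ under $H_0$. For $B\subseteq\cE$, we compute
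\begin{equation}\label{eq:stat}
T_B=\sum_{(i,j)\in B}(\Pi Y)_{ij}(\Pi Y')_{ij},
\end{equation}
which is unbiased for $\|(\Pi\vartheta)_B\|_\F^2$. Our tests reject when $T_B$ is large for some $B$ in a family determined by $\G$. The main difficulty is to find a family that is rich enough to control the spectral norm and small enough for a union bound.

\subsection{Upper Bounds on Critical Threshold}

As a baseline, we record the guarantee of the test that thresholds the separation distance of the empirical comparison matrix. It follows directly from \cite{BvH16}; see Appendix~\ref{app:prelim}.

\begin{proposition}[Plug-In Bound]\label{prop:plugin}
There is a constant $c_1$ such that, for all $\G$, $k$, and $b$,
\[
\rc^2\le c_1\min\Big\{\dmax^2,\ \frac{\dmax+\log n}{k}\Big\}.
\]
\end{proposition}

The next theorem, proved in Appendix~\ref{app:upper}, can improve on this by a polynomial factor.

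\begin{theorem}[Upper Bound on Critical Threshold]\label{thm:upper}
Suppose $F$ is real analytic. There is a constant $c_2$ such that, for every connected graph $\G$, every integer $r\ge1$, every $k\ge c_2\log n$, and every $b\in[c_2\diam(\G),\infty]$,
\[
\rc^2\le\frac{c_2\,r^2(\Gamma+\sigma_{r+1})\log^{10}n}{k}.
\]
\end{theorem}

The proof first divides the adjacency matrix into $O(\log^2n)$ blocks, each satisfying a one-sided mixing inequality. A perturbation with large spectral norm is then either visible in the sum of squares of an entire block, or concentrated on an unusually dense rectangle inside a block. There are too many dense rectangles to scan. However, each one is partly covered by a dense \emph{container} that can be described by a short list of vertices, and we scan these containers.

\subsection{Information-Theoretic Lower Bounds}

We now address the open problem of \cite{MS25}. The proofs for this subsection are in Appendix~\ref{app:lower}.

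\begin{theorem}[Lower Bound on Critical Threshold]\label{thm:lower}
There is a constant $c_3>0$, depending only on $\delta$, such that for all $\G$, $k$, and $b$,
\[
\rc^2\ge c_3\Big(\frac\Gamma k+\min\Big\{1,\frac{\log n}{k}\Big\}\Big).
\]
If $k=1$, then also $\rc^2\ge c_3\dmax$.
\end{theorem}

Comparing this with the two upper bounds gives the following corollaries.

\begin{corollary}[Dense and Bounded-Degree Graphs]\label{cor:exact}
For all $k$ and $b$, we have $\rc^2=\Theta(n/k)$ if $|\cE|=\Omega(n^2)$, and $\rc^2=\Theta(\min\{1,\log(n)/k\})$ if $\dmax=O(1)$.
\end{corollary}

\begin{corollary}[Graphs with Few Large Singular Values]\label{cor:classes}
Under the conditions of Theorem~\ref{thm:upper}, suppose $\sigma_{r+1}=\tilde O(\Gamma)$ for some $r=\tilde O(1)$. Then $\rc^2=\tilde\Theta(\Gamma/k)$. This applies to the following connected graphs.
\begin{enumerate}
\item Graphs whose subgraphs have bounded average degree, such as trees and planar graphs. Here $\Gamma=\Theta(\sqrt{\dmax})$.
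\item Complete bipartite graphs $K_{s,t}$. Here $\Gamma=\sqrt{st}$.
\item $d$-regular graphs with $\sigma_2=O(\sqrt d)$. Here $\Gamma=\Theta(\sqrt d+d^{3/2}/\sqrt n)$.
\item Outside an event of vanishing probability, random graphs with independent edges whose edge probabilities are the off-diagonal entries of a matrix in $[0,1]^{n\times n}$ of bounded rank, provided that some expected degree is at least $\log n$.
\end{enumerate}
\end{corollary}

Since $\sigma_1^2\le|\cE|$, it follows that, under the conditions of Theorem~\ref{thm:upper}, the bound $O(n/k)$ of \cite{MS25} is tight up to logarithms exactly when $|\cE|=\tilde\Omega(n^2)$.

The alternatives used in Theorem~\ref{thm:lower} violate $P_{ij}+P_{ji}=1$. This cannot be avoided in a statement about all graphs, because every model on a tree that obeys this identity is a GTM. On random graphs, we prove the lower bound without such violations.

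\subsection{Sharp Thresholds on Random Graphs}

\begin{theorem}[Erd\H{o}s--R\'enyi Graphs]\label{thm:ER}
Fix $\gamma\in(0,1)$ with $\gamma\ne1/2$, and let $d=n^\gamma$. Let $\G$ contain each undirected edge independently with probability $d/n$. There is a constant $b_0$ such that, with probability tending to $1$ over $\G$, for all $k\ge3$ and all $b\in[b_0,\infty]$,
\[
\rc^2=\begin{cases}\Theta\Big(\dfrac{\sqrt{d\log n}}{k}\Big),&\gamma<1/2,\\[10pt]
\Theta\Big(\dfrac{d^{3/2}}{k\sqrt n}\Big),&\gamma>1/2.\end{cases}
\]
The same rates hold if the alternatives must satisfy $P_{ij}+P_{ji}=1$ on $\cE$. All constants depend only on $F$, $\delta$, and $\gamma$.
\end{theorem}

The proof, in Appendix~\ref{app:ER}, does not need $F$ to be analytic. At $\gamma=1/2$, it determines $\rc^2$ within a factor of $O(\log n)$. The test computes \eqref{eq:stat} for only $n+1$ sets: the edges at each vertex, and all of $\cE$. These suffice because of the following deterministic inequality.

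\begin{proposition}[Spectral Norm on a Sparse Support]\label{prop:ineq}
Let $q,D\ge0$ be such that $\se(I,I)\le q|I|(|I|-1)+D|I|$ for all $I\subseteq[n]$. Then every $M\in\R^\cE$ satisfies
\[
\|M\|_2^2\le8q\|M\|_\F^2+4D\max_i\sum_j(M_{ij}^2+M_{ji}^2).
\]
\end{proposition}

We add three remarks. First, the hardest alternative changes at $d=\sqrt n$. Below this degree it involves one anomalous agent, and above it a weak pattern spread over the whole graph. Second, the degrees alone do not determine the threshold. If $\dmax\ge\log n$ and $\G$ contains a clique of size $\Omega(\dmax)$, then Theorem~\ref{thm:lower} and Proposition~\ref{prop:plugin} give $\rc^2=\Theta(\dmax/k)$. Third, repeated comparisons are essential. The same two results give $\rc^2=\Theta(d)$ on the random graph when $k=1$, so passing from one comparison to three lowers the threshold by a power of $n$.

\section{Conclusion}

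We proved a lower bound for testing GTMs in spectral norm on every observation graph, and matched it on a broad class of graphs, in several cases up to constants.

Some questions remain. We do not know whether $\Gamma/k$ is the correct rate, up to a factor of $n^{o(1)}$, for every graph with many large singular values. The container scan is not computationally efficient in general. Theorem~\ref{thm:ER} omits $k=2$ and leaves a logarithmic gap at $d=\sqrt n$. Finally, our two improved upper bounds require a large parameter space. For small $b$, the alternative also contains GTMs whose utilities lie outside $\mathcal W_b$, and we make no claim that these bounds persist.

\appendix

\section{Preliminaries and Proof of Proposition~\ref{prop:plugin}}\label{app:prelim}

\subsection{Additional Notation and Preliminaries}

The positive constants $c,C$ may change from line to line. We write $\circ$ for the entrywise product, $\osc(v)=\max_iv_i-\min_iv_i$, and $\|\cdot\|_{\psi_2}$ for the sub-Gaussian norm. We often use the fact that $|M|\le M'$ entrywise implies $\|M\|_2\le\|M'\|_2$. For $B\subseteq\cE$ and $h\ge1$, let
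\[
\theta(B,h)=\sqrt{|B|h}+h .
\]

\begin{lemma}[Concentration of Test Statistics]\label{lem:conc}
Let $Y,Y'\in\R^\cE$ have mutually independent entries and common mean $\vartheta$. Suppose each centered entry has sub-Gaussian norm at most $C/\sqrt k$. Put $M=\Pi\vartheta$. Then, with probability at least $1-e^{-h}$,
\[
\big|T_B-\|M_B\|_\F^2\big|\le\tfrac12\|M_B\|_\F^2+C'\theta(B,h)/k,
\]
where $C'$ depends only on $C$.
\end{lemma}

\begin{proof}
Let $Z=Y-\vartheta$ and $Z'=Y'-\vartheta$, and let $A$ be the operator $X\mapsto\Pi\big((\Pi X)_B\big)$ on $\R^\cE$. Then
\[
T_B-\|M_B\|_\F^2=\langle\Pi(M_B),Z+Z'\rangle+\langle Z,AZ'\rangle .
\]
The first term has sub-Gaussian norm $O(\|M_B\|_\F/\sqrt k)$. With probability at least $1-e^{-h}/2$, its absolute value is therefore $O(\|M_B\|_\F\sqrt{h/k})$, which is at most $\frac12\|M_B\|_\F^2+O(h/k)$. The second term is a centered quadratic form in $(Z,Z')$. By the Hanson--Wright inequality \cite[Theorem 1.1]{RV13}, its absolute value is $O\big((\|A\|_\F\sqrt h+\|A\|_2h)/k\big)$ with the same probability. Finally, $\|A\|_\F^2\le|B|$ and $\|A\|_2\le1$.
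\end{proof}

\subsection{Proof of Proposition~\ref{prop:plugin}}

Let $\hat P$ be the matrix of empirical frequencies. By \cite[Corollary 3.3]{BvH16}, a matrix in $\R^\cE$ with independent centered entries of sub-Gaussian norm at most $1$ has expected spectral norm $O(\sqrt{\dmax}+\sqrt{\log n})$. Hence $\|\hat P-P\|_2\le u$ with probability at least $3/4$, where $u=C\sqrt{(\dmax+\log n)/k}$. The function $\dist$ is $1$-Lipschitz in spectral norm, so rejecting when $\dist(\hat P)>u$ shows that $\rc\le3u$. Also, $\dist(P)\le\|P-E/2\|_2\le\dmax/2$ for every model, so $\rc\le\dmax/2$. \qed

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Set $\ell=\lfloor\log_2n\rfloor+2$, $\sigma=\sigma_{r+1}$, and $\Lambda=\Gamma+\sigma$. Note that $\ell\ge\max\{3,1+\log n\}$ and $\Lambda\ge1$. The theorem rests on one combinatorial statement and one statistical statement, which we prove in the subsections below.

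\begin{proposition}[Certifying Family]\label{prop:family}
There is a countable family $\mathcal B$ of pairs $(B,h)$, with $B\subseteq\cE$, $h\ge1$, and $\sum_{\mathcal B}e^{-h}\le1/4$, that has the following property. If $M\in\R^\cE$ satisfies $\|M_B\|_\F^2\le\theta(B,h)$ for all $(B,h)\in\mathcal B$, then
\[
\big\||M|\big\|_2^2\le Cr^2\ell^{10}\Lambda\qquad\text{and}\qquad\|M\|_\infty^2\le C\ell .
\]
\end{proposition}

\begin{lemma}[Debiased Quantiles]\label{lem:debias}
Let $F$ be real analytic. There is a function $\psi$ of $2s$ independent Bernoulli variables such that, whenever their common mean $p$ lies in $[\delta,1-\delta]$,
\[
\|\psi-F^{-1}(p)\|_{\psi_2}\le C/\sqrt s\qquad\text{and}\qquad|\E\psi-F^{-1}(p)|\le Ce^{-cs}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
On each pair in $\cE$, apply Lemma~\ref{lem:debias} with $s=\lfloor k/4\rfloor$ to two disjoint sets of comparisons. This produces $Y$ and $Y'$ as in Lemma~\ref{lem:conc}. Their mean is $\vartheta=F^{-1}(P)+R$, where $F^{-1}$ acts entrywise on $\cE$. If $c_2$ is large enough, then $\|R\|_\F\le Cne^{-cs}\le k^{-1/2}$. Let $M=\Pi\vartheta$.

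We reject if $T_B>(C'+2)\theta(B,h)/k$ for some $(B,h)\in\mathcal B$. For any $P$, the conclusion of Lemma~\ref{lem:conc} holds simultaneously over $\mathcal B$ with probability at least $3/4$. We work on this event.

Under $H_0$, the matrix $F^{-1}(P)$ lies in the range of $\nabla$. Thus $\|M\|_\F^2=\|\Pi R\|_\F^2\le1/k$, and the test accepts.

Now let $P$ be arbitrary, and suppose that the test accepts. Then $\|M_B\|_\F^2\le C\theta(B,h)/k$ throughout $\mathcal B$. After rescaling, Proposition~\ref{prop:family} gives $\||M|\|_2^2\le Cr^2\ell^{10}\Lambda/k$ and $\|M\|_\infty^2\le C\ell/k\le C$. Write $\vartheta=M+\nabla w$ with $w^\T\one=0$. Then $\|\nabla w\|_\infty\le a+C$, so $\|w\|_\infty\le(a+C)\diam(\G)\le b$. Moreover, $|P-\sF(w)|\le\beta(|M|+|R|)$ entrywise. It follows that $\dist(P)^2\le Cr^2\ell^{10}\Lambda/k$. Every model at a larger distance is therefore rejected with probability at least $3/4$.
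\end{proof}

\subsection{Intermediate Lemmata}

\begin{lemma}[Block Decomposition]\label{lem:blocks}
There are two partitions $\{X_s\}$ and $\{X'_t\}$ of $[n]$, indexed by the powers of two in $[1,n]$, with $|X_s|\le2r\ell^2s$ and $|X_t'|\le2r\ell^2t$, such that all $U\subseteq X_s$ and $V\subseteq X'_t$ satisfy
\begin{equation}\label{eq:mixing}
\se(U,V)\le q_{st}|U||V|+\sigma\sqrt{|U||V|},\qquad\text{where }q_{st}=2r\Lambda^{2/3}(st)^{-1/3}.
\end{equation}
\end{lemma}

\begin{proof}
Let $E_r$ be a matrix of rank at most $r$ with $\|E-E_r\|_2=\sigma$. Let $\mathcal K_s$ be the set of vectors with exactly $s$ nonzero entries, each equal to $\pm1/s$. The norm $\|u\|_{(s)}=\max_{x\in\mathcal K_s}x^\T u$ is the average of the $s$ largest absolute entries of $u$.

Auerbach's lemma states that a finite-dimensional normed space has a basis of unit vectors whose coordinate functionals have norm one. For each $(s,t)$, apply it to the column space of $E_r$ with the norm $\|\cdot\|_{(s)}$. This gives a sum $E_r=\sum_mu_mv_m^\T$ of at most $r$ terms, with $\|u_m\|_{(s)}=1$ and $|v_m^\T y|\le\|E_ry\|_{(s)}$ for all $y$.

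Over all $(s,t)$, we obtain at most $r\ell^2$ vectors $u_m$. Sort the coordinates of each by decreasing absolute value, and let $\pi(i)$ be the earliest position of $i$ in any of these lists. Put $X_s=\{i:s\le\pi(i)<2s\}$. Define $X'_t$ in the same way from the vectors $v_m$. The size bounds follow.

If $st<\sigma^2$, then $q_{st}\ge1$ and \eqref{eq:mixing} is trivial. Otherwise, for $x\in\mathcal K_s$ and $y\in\mathcal K_t$, the definition of $\Gamma$ gives
\[
|x^\T E_ry|\le\Gamma^{2/3}(st)^{-1/3}+\sigma(st)^{-1/2}\le q_{st}/r .
\]
So the vectors associated with $(s,t)$ satisfy $\|v_m\|_{(t)}\le q_{st}/r$. A vertex $i\in X_s$ has position at least $s$ in every list, whence $|u_m(i)|\le1$. Likewise, $|v_m(j)|\le q_{st}/r$ for $j\in X_t'$. Every entry of $E_r$ on $X_s\times X_t'$ is thus at most $q_{st}$. Since $\|E-E_r\|_2=\sigma$, this proves \eqref{eq:mixing}.
\end{proof}

Next, fix a block $X\times X'$. For a tuple $Q$ of vertices, let $N(Q)$ be the union of their neighborhoods. For an integer $m\ge1$, let $\mathcal C_m$ be the collection of rectangles $U\times V$, called \emph{containers}, of the form
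\begin{equation}\label{eq:container}
V=X'\cap N(Q_1)\cap\dots\cap N(Q_u)\ne\emptyset,\qquad U=\Big\{i\in X:|N(i)\cap V|\ge\frac{|V|}{2m}\Big\},
\end{equation}
where $0\le u<\ell$ and $Q_1,\dots,Q_u\in[n]^m$. Then $|\mathcal C_m|\le\ell n^{m\ell}\le e^{2m\ell^2}$, and every container satisfies $\se(U,V)\ge|U||V|/(2m)$.

\begin{lemma}[Containers for Dense Rectangles]\label{lem:containers}
Let $I\subseteq X$, $J\subseteq X'$, and $H\subseteq\cE\cap(I\times J)$ with $|H|=\phi|I||J|>0$. If $m=\lceil2\ell/\phi\rceil$, then some member of $\mathcal C_m$ contains at least $|H|/(2\ell)$ elements of $H$.
\end{lemma}

\begin{proof}
We construct sets $I_u$ and $V_u$, starting from $I_0=I$ and $V_0=X'$, such that
\[
J_u:=\{j\in J:|N(j)\cap I_u|\ge\phi|I|/2\}\subseteq V_u .
\]
The process stops as soon as $J_u$ is empty. Given $V_u$, define $U_u$ as in \eqref{eq:container} and put $I_{u+1}=I_u\setminus U_u$.

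Suppose $J_{u+1}\ne\emptyset$. A uniformly random tuple in $I_{u+1}^m$ contains no neighbor of a given $j\in J_{u+1}$ with probability at most $e^{-m\phi/2}<1/n$. Hence some $Q_{u+1}\in I_{u+1}^m$ has $N(Q_{u+1})\supseteq J_{u+1}$. Set $V_{u+1}=V_u\cap N(Q_{u+1})$, which contains $J_{u+1}$. No vertex of $Q_{u+1}$ lies in $U_u$, so $|V_{u+1}|\le|V_u|/2$. The process therefore produces at most $\ell$ rectangles $U_u\times V_u$, all of them in $\mathcal C_m$.

For $j\in J$, let $u(j)$ be the first index with $j\notin J_{u(j)}$. Each $j$ has fewer than $\phi|I|/2$ neighbors in $I_{u(j)}$, so at most $|H|/2$ pairs $(i,j)\in H$ have $i\in I_{u(j)}$. For any other pair in $H$, there is $u<u(j)$ with $i\in U_u$, and then $j\in J_u\subseteq V_u$. Thus the rectangles together cover at least half of $H$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:family}}

The family $\mathcal B$ consists of each single pair in $\cE$ and the edge set of each block $X_s\times X'_t$, all with $h=4\ell$. In addition, for each block and each $m\ge1$, it includes the edge set of each container in $\mathcal C_m$, with $h=4m\ell^2$. Then
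\[
\sum_{\mathcal B}e^{-h}\le(n^2+\ell^2)e^{-4\ell}+\ell^2\sum_{m\ge1}e^{-2m\ell^2}\le\tfrac14 .
\]
The single pairs give the bound on $\|M\|_\infty$. For the spectral bound, assume $M\ne0$. There are at most $\ell^2$ blocks, so the restriction $A$ of $|M|$ to some block $X_s\times X'_t$ satisfies $\||M|\|_2\le\ell\|A\|_2$.

\medskip\noindent\textbf{Reduction to a rectangle:} Let $x$ be a nonnegative unit vector, with coordinates sorted as $x_1\ge\dots\ge x_n\ge x_{n+1}=0$. It is a nonnegative combination of the unit vectors $\one_{[i]}/\sqrt i$, and the coefficients sum to
\[
\sum_i(x_i-x_{i+1})\sqrt i=\sum_ix_i(\sqrt i-\sqrt{i-1})\le\Big(\sum_{i\le n}\frac1i\Big)^{1/2}\le\sqrt\ell .
\]
Apply this to a pair of nonnegative leading singular vectors of $A$. We obtain nonempty sets $I\subseteq X_s$ and $J\subseteq X_t'$ with $\one_I^\T A\one_J\ge\|A\|_2\sqrt{|I||J|}/\ell$.

Let $A_{(1)}\ge A_{(2)}\ge\cdots$ be the entries of $A$ on $I\times J$. Their sum is at most $2\ell\max_uuA_{(u)}$, because $\sum_{u\le n^2}1/u\le2\ell$. For a maximizing $u$, let $\eta=A_{(u)}>0$ and let $H$ hold the positions of the $u$ largest entries. Then $H\subseteq\cE$ and $|M_{ij}|\ge\eta$ on $H$. With $\phi=|H|/(|I||J|)\le1$, these estimates give
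\begin{equation}\label{eq:flat}
\big\||M|\big\|_2^2\le4\ell^6\,\phi\,\eta^2|H| .
\end{equation}
Let $m=\lceil2\ell/\phi\rceil$, so that $m\phi\le3\ell$.

\medskip\noindent\textbf{Case 1: $q_{st}\ge1/(4m)$.} In this case $\phi\le12\ell q_{st}$. The definition of $\Gamma$ and the size bounds in Lemma~\ref{lem:blocks} give
\[
q_{st}\sqrt{\se(X_s,X_t')}\le q_{st}(4\Gamma r^2\ell^4st)^{1/3}\le4r^{5/3}\ell^{4/3}\Lambda .
\]
The hypothesis on $M$, applied to the whole block, now yields
\[
\phi\,\eta^2|H|\le\phi\Big(2\sqrt{\ell\,\se(X_s,X_t')}+4\ell\Big)\le Cr^2\ell^3\Lambda .
\]

\noindent\textbf{Case 2: $q_{st}<1/(4m)$.} Let $U\times V$ be the container from Lemma~\ref{lem:containers}. Since $|U||V|\le2m\,\se(U,V)$, inequality \eqref{eq:mixing} implies
\[
\se(U,V)\le\tfrac12\se(U,V)+\sigma\sqrt{2m\,\se(U,V)} .
\]
Hence $\se(U,V)\le8m\sigma^2$. The hypothesis on $M$, applied to this container, yields
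\[
\phi\,\eta^2|H|\le2\ell\phi\big(\sqrt{32}\,m\sigma\ell+4m\ell^2\big)\le C\ell^4\Lambda .
\]
In both cases, \eqref{eq:flat} completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:debias}}

Let $g=F^{-1}$ and $g_m=g^{(m)}/m!$. The function $g$ is real analytic on $(0,1)$. By compactness, there is $\kappa\in(0,1/10)$ such that, for all $x\in[\delta,1-\delta]$, we have $|g_m(x)|\le C(10\kappa)^{-m}$ and the Taylor series at $x$ represents $g$ on $[x-\kappa,x+\kappa]$.

Let $\tilde p$ be the mean of the first $s$ variables, projected onto $[\delta,1-\delta]$. Subtract $\tilde p$ from the other $s$ variables to get $y_1,\dots,y_s\in[-1,1]$, with mean $\bar y$. Let $G_m$ be the average of the products of $m$ of the $y_i$ with distinct indices. Then $|G_m|\le1$ and $\E[G_m\mid\tilde p]=(p-\tilde p)^m$. We use a standard type of bound (cf.\ \cite{Tao23}):
\begin{equation}\label{eq:sym}
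|G_m|\le(5u_m)^m,\qquad\text{where }u_m=\max\{|\bar y|,\sqrt{m/s}\}.
\end{equation}
To see it, note that $|1+z|\le\exp(\mathrm{Re}\,z+|z|^2/2)$ for complex $z$. Thus $|\prod_i(1+zy_i)|\le e^{3m/2}$ on the circle $|z|=m/(su_m)$. Cauchy's estimate gives $\binom sm|G_m|\le e^{3m/2}(su_m/m)^m$, and \eqref{eq:sym} follows from $\binom sm\ge(s/m)^m$.

Choose $\alpha\in(0,\kappa^2]$ with $\alpha\log(1/(10\kappa))\le\kappa^2/4$, and let $m_0=\lfloor\alpha s\rfloor$. Put $\Psi=\sum_{m=0}^{m_0}g_m(\tilde p)G_m$. Define $\psi=\Psi$ if $|\bar y|\le\kappa$, and $\psi=g(\tilde p)$ otherwise.

If $|\bar y|\le\kappa$, then $u_m\le\kappa$ for $1\le m\le m_0$, so \eqref{eq:sym} gives $|g_m(\tilde p)G_m|\le C2^{-m}u_m$. In all cases, therefore,
\[
|\psi-g(p)|\le C\big(|\tilde p-p|+|\bar y|+s^{-1/2}\big).
\]
Hoeffding's inequality gives the sub-Gaussian bound.

For the bias, the events $\{|\bar y|>\kappa\}$ and $\{|\tilde p-p|>\kappa\}$ each have probability at most $4e^{-s\kappa^2/2}$, while $|\Psi|\le C(s+1)e^{s\kappa^2/4}$ always. Thus $|\E\psi-\E\Psi|\le Ce^{-cs}$. Also, $\E[\Psi\mid\tilde p]$ is a Taylor polynomial of $g$ evaluated at $p$, and it is within $C\cdot10^{-m_0}$ of $g(p)$ when $|\tilde p-p|\le\kappa$. Hence $|\E\Psi-g(p)|\le Ce^{-cs}$. \qed

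\section{Proofs of Theorem~\ref{thm:lower} and Its Corollaries}\label{app:lower}

All our lower bounds perturb the null model $\sF(0)=E/2$.

\begin{lemma}[Second Moment Bound]\label{lem:second}
Let $M$ be a random element of $\R^\cE$ with $\|M\|_\infty\le1/2-\delta$, and let $M'$ be an independent copy. Suppose $\E\exp(4k\langle M,M'\rangle)\le5/4$, and $\dist(E/2+M)\ge\rho$ with probability at least $4/5$. Then $\rc\ge\rho$.
\end{lemma}

\begin{proof}
The $\chi^2$-divergence of the mixture from the null distribution satisfies
\[
1+\chi^2=\E\prod_{(i,j)\in\cE}(1+4M_{ij}M'_{ij})^k\le\E\exp(4k\langle M,M'\rangle)\le\tfrac54 .
\]
The total variation distance is thus at most $\frac12\sqrt{\chi^2}\le\frac14$. Hence $\mathcal R(\rho)\ge1-\frac14-\frac15>\frac12$, and the claim follows because $\mathcal R$ is nonincreasing.
\end{proof}

We also need a bound for independent uniform sign vectors $\xi,\zeta$ and a matrix $A$. Applying $\cosh x\le e^{x^2/2}$ twice lets us replace both vectors by standard Gaussian ones. This gives
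\begin{equation}\label{eq:chaos}
\E\exp(\xi^\T A\zeta)\le\prod_m\big(1-\sigma_m(A)^2\big)^{-1/2}\le(1-\|A\|_\F^2)^{-1/2}<\tfrac54\qquad\text{if }\|A\|_\F\le\tfrac12 .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:lower}}

Every GTM satisfies $\sF(w)+\sF(w)^\T=E$. Consequently,
\begin{equation}\label{eq:symdist}
\dist(E/2+M)\ge\tfrac12\|M+M^\T\|_2 .
\end{equation}

\noindent\textbf{Rectangle perturbation:} Take a pair of sets attaining $\Gamma$, and color the vertices red or blue uniformly at random. Keep the red vertices of the first set and the blue vertices of the second. Each edge survives with probability $1/4$. So there are disjoint nonempty sets $I,J$ with $\se(I,J)^{3/2}/(|I||J|)\ge\Gamma/8$. With independent uniform signs $\xi_i$, define
\begin{equation}\label{eq:prior}
M_{ij}=\eta\,\xi_i\xi_j\ \text{ on }\cE\cap(I\times J),\qquad\eta^2=\frac{\min\{1/16,(1/2-\delta)^2\}}{k\sqrt{\se(I,J)}},
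\end{equation}
and set all other entries to zero. The products $\xi_i\xi_i'$ are independent signs, and $I\cap J=\emptyset$. So \eqref{eq:chaos} applies to $4k\langle M,M'\rangle$, with $\|A\|_\F=4k\eta^2\sqrt{\se(I,J)}\le1/4$. Evaluating $M+M^\T$ on the restrictions of $\xi$ to $I$ and $J$ gives $\|M+M^\T\|_2\ge\eta\,\se(I,J)/\sqrt{|I||J|}$. By \eqref{eq:symdist} and Lemma~\ref{lem:second}, $\rc^2\ge c\Gamma/k$.

\medskip\noindent\textbf{Single-pair perturbation:} Let $M$ have the single nonzero entry $\eta$ at a uniformly random position in $\cE$, where $\eta^2=\min\{(1/2-\delta)^2,\log(n)/(8k)\}$. Since $|\cE|\ge n$, we have
\[
\E\exp(4k\langle M,M'\rangle)\le1+(\sqrt n-1)/n\le\tfrac54 .
\]
Hence $\rc\ge\eta/2$. Combining the two perturbations proves the first claim.

\medskip\noindent\textbf{One comparison per pair:} Let $k=1$. Fill the row of a vertex of maximum degree with independent uniform entries $\pm(1/2-\delta)$ on $\cE$. The resulting mixture is exactly the null distribution, while \eqref{eq:symdist} gives $\dist(E/2+M)\ge\frac12(1/2-\delta)\sqrt{\dmax}$. \qed

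\subsection{Proofs of Corollaries~\ref{cor:exact} and~\ref{cor:classes}}

Corollary~\ref{cor:exact} follows from Theorem~\ref{thm:lower}, Proposition~\ref{prop:plugin}, and \eqref{eq:Gamma}. The first claim of Corollary~\ref{cor:classes} follows from Theorems~\ref{thm:upper} and~\ref{thm:lower}. We verify the four examples, using \eqref{eq:Gamma} throughout.

\medskip\noindent\textbf{Part 1:} Proposition~\ref{prop:ineq} with $q=0$ and $M=E$ gives $\sigma_1=O(\sqrt{\dmax})$.

\medskip\noindent\textbf{Part 2:} The two sides of the bipartition give $\Gamma\ge\sqrt{st}=\sigma_1$.

\medskip\noindent\textbf{Part 3:} We have $\se(I,J)\le(d/n)|I||J|+\sigma_2\sqrt{|I||J|}$. If the first term is the larger, then $\se(I,J)^{3/2}/(|I||J|)\le2(d/n)\sqrt{nd}$. Otherwise, this ratio is at most $\se(I,J)/\sqrt{|I||J|}\le2\sigma_2$.

\medskip\noindent\textbf{Part 4:} Let $r$ be the rank and $\bar d\ge\log n$ the largest expected degree. With probability tending to $1$, the matrix Bernstein inequality \cite{Tro12} gives $\|E-\E[E]\|_2=O(\sqrt{\bar d\log n})$, and the Chernoff bound gives $\dmax\ge\bar d/2$. Restoring the diagonal changes $\E[E]$ by at most $1$ in spectral norm. Hence $\sigma_{r+1}=O(\Gamma\sqrt{\log n})$. \qed

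\section{Proofs of Proposition~\ref{prop:ineq} and Theorem~\ref{thm:ER}}\label{app:ER}

\subsection{Proof of Proposition~\ref{prop:ineq}}

Let $x_i=\sum_j(M_{ij}^2+M_{ji}^2)$, $x_*=\max_ix_i$, and $\Delta=q\sum_ix_i+Dx_*$. We must show that $\|M\|_2\le2\sqrt\Delta$. Vertices with $x_i=0$ can be discarded.

Let $U$ be a nonempty set of vertices. Form $I\subseteq U$ by including each $i$ independently with probability $x_i/x_*$. Taking expectations in the hypothesis gives
\[
\sum_{j\in U}x_j\sum_{i\in N(j)\cap U}x_i\le q\Big(\sum_{j\in U}x_j\Big)^2+Dx_*\sum_{j\in U}x_j\le\Delta\sum_{j\in U}x_j .
\]
So some $j\in U$ has $\sum_{i\in N(j)\cap U}x_i\le\Delta$. By repeatedly removing such a vertex, we can relabel the vertices so that $\sum_{i\in N(j):\,i>j}x_i\le\Delta$ for every $j$. For any vector $u$, the Cauchy--Schwarz inequality now gives
\[
\sum_j\Big(\sum_{i>j}u_iM_{ij}\Big)^2\le\Delta\sum_j\sum_i\frac{u_i^2M_{ij}^2}{x_i}\le\Delta\|u\|_2^2 .
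\]
Thus the part of $M$ below the diagonal has spectral norm at most $\sqrt\Delta$. Applying the same calculation to $M^\T$ handles the part above the diagonal. \qed

\subsection{Properties of the Random Graph}

From now on, constants may depend on $\gamma$, and $n$ is large. Let $K=e^2$ if $\gamma\ge1/2$, and let $K=n^{\min\{\gamma/4,\,1/2-\gamma\}}$ if $\gamma<1/2$. With probability tending to $1$,
\begin{gather}
d/2\le d_i\le2d\ \text{ for all }i,\qquad\|E-(d/n)\one\one^\T\|_2\le C\sqrt d,\label{eq:G1}\\
\se(I,I)\le\frac{Kd}{n}|I|(|I|-1)+\frac{8\log n}{\log K}|I|\quad\text{for all }I\subseteq[n].\label{eq:G2}
\end{gather}
The degree bounds follow from the Chernoff bound. The spectral bound holds with high probability whenever $d\ge\log n$, by \cite[Theorem 5.2]{LR15}. For \eqref{eq:G2}, the number of undirected edges within $I$ is binomial with mean $\mu=(d/n)\binom{|I|}2$. It reaches $x=K\mu+4|I|\log(n)/\log K$ with probability at most $(e\mu/x)^x\le K^{-x/2}\le n^{-2|I|}$, so a union bound over nonempty $I$ applies. We fix a graph satisfying \eqref{eq:G1} and \eqref{eq:G2}.

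\begin{lemma}[Oscillation Bound]\label{lem:osc}
The diameter of $\G$ is at most $t=\lceil4/\gamma\rceil$. Moreover, let $\omega\in\R^\cE$ be symmetric, with entries on $\cE$ lying between two positive constants. Then all $v\in\R^n$ satisfy
\[
\osc(v)\le C\,\|\dv(\omega\circ\nabla v)\|_\infty/d .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:G1}, the matrix with entries $E_{ij}/\sqrt{d_id_j}$ is within $C/\sqrt d$ of a matrix of rank one. All its eigenvalues other than the top eigenvalue $1$ therefore have absolute value at most $C/\sqrt d$. So the transition matrix $Q$ of the simple random walk satisfies
\[
(Q^t)_{ij}\ge d_j/|\cE|-2(C/\sqrt d)^t\ge1/(8n).
\]
This bounds the diameter.

The walk with edge weights $\omega$ has a transition matrix $Q_\omega\ge cQ$. All entries of $Q_\omega^t$ are thus at least $c/n$, which implies $\osc(Q_\omega^tv)\le(1-c)\osc(v)$. It follows that
\[
c\osc(v)\le2\|v-Q_\omega^tv\|_\infty\le2t\|v-Q_\omega v\|_\infty .
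\]
To finish, note that $\dv(\omega\circ\nabla v)_i=2\big(\sum_j\omega_{ij}\big)(v-Q_\omega v)_i$.
\end{proof}

Any $A\in\R^\cE$ can be written as $A=\Pi A+\nabla v$, and then $\dv\nabla v=\dv A$. The lemma gives
\begin{equation}\label{eq:proj}
\osc(v)\le C\|\dv A\|_\infty/d\qquad\text{and}\qquad\|\Pi A\|_\infty\le C\|A\|_\infty .
\end{equation}

\subsection{Upper Bound in Theorem~\ref{thm:ER}}

Let $\tau=\sqrt{\log(n)/(kd)}$. Form three independent frequency matrices $\hat P_0,\hat P_1,\hat P_2$, each from $\lfloor k/3\rfloor$ comparisons per pair. The test has three steps, with large constants $C_1,C_2,C_3$ chosen in that order.
\begin{enumerate}
\item Using only $\hat P_0$, select $\tilde w$ with $\|\nabla\tilde w\|_\infty\le a$ and $\|\dv(\hat P_0-\sF(\tilde w))\|_\infty\le C_1d\tau$. Reject if there is no such vector.
\item Put $\omega_{ij}=F'(\tilde w_i-\tilde w_j)$ and $Y_{ij}=(\hat P_1-\sF(\tilde w))_{ij}/\omega_{ij}$ on $\cE$. Define $Y'$ likewise from $\hat P_2$. Reject if $\|\dv Y\|_\infty>C_2d\tau$.
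\item Let $B_i$ be the set of pairs in $\cE$ that involve $i$. Reject if $T_{B_i}>C_3\sqrt{d\log n}/k$ for some $i$, or if $T_\cE>C_3(\sqrt{nd}/k+nd\tau^4)$. Otherwise accept.
\end{enumerate}

Given $\hat P_0$, the matrices $Y,Y'$ satisfy the hypotheses of Lemma~\ref{lem:conc}, with $\vartheta_{ij}=(P-\sF(\tilde w))_{ij}/\omega_{ij}$. Let $M=\Pi\vartheta$. By Hoeffding's inequality, each of the bounds
\[
\|\dv(\hat P_0-P)\|_\infty\le C_1d\tau,\qquad\|\dv(Y-\vartheta)\|_\infty\le Cd\tau
\]
fails with probability at most $1/n$. We also apply Lemma~\ref{lem:conc} to each $B_i$ with $h=2\log n$, and to $\cE$ with $h=3$. The statements involving $Y$ are required only when Step 1 does not reject. For every $P$, the total failure probability is at most $e^{-3}+3/n\le1/4$. We work on the event that nothing fails.

\medskip\noindent\textbf{Null hypothesis:} Let $P=\sF(w)$. The vector $w$ is feasible in Step 1, so $\tilde w$ exists and $\|\dv(\sF(w)-\sF(\tilde w))\|_\infty\le2C_1d\tau$. We can write $\sF(w)-\sF(\tilde w)=\bar\omega\circ\nabla(w-\tilde w)$, where $\bar\omega_{ij}$ is the average of $F'$ between $\tilde w_i-\tilde w_j$ and $w_i-w_j$. Since $F'$ is even and both differences lie in $[-a,a]$, Lemma~\ref{lem:osc} applies to $\bar\omega$ and gives $\osc(w-\tilde w)\le C\tau$. Hence $\|\vartheta\|_\infty\le C\tau$, and Step 2 does not reject.

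By Taylor's theorem, $\|\vartheta-\nabla(w-\tilde w)\|_\infty\le C\tau^2$. So \eqref{eq:proj} gives $\|M\|_\infty\le C\tau^2$. Therefore $\|M\|_\F^2\le Cnd\tau^4$ and $\|M_{B_i}\|_\F^2\le Cd\tau^4\le C/k$. Step 3 then accepts.

\medskip\noindent\textbf{Alternative hypothesis:} Let $P$ be arbitrary, and suppose that the test accepts. Write $\vartheta=M+\nabla v$. Step 2 implies $\|\dv\vartheta\|_\infty\le Cd\tau$, so $\osc(v)\le C\tau$ by \eqref{eq:proj}. Thus $\osc(\tilde w+v)\le ta+1$. With $b_0=ta+1$, the centered version of $\tilde w+v$ belongs to $\mathcal W_b$. Since $P=\sF(\tilde w)+\omega\circ(M+\nabla v)$, Taylor's theorem gives
\[
|P-\sF(\tilde w+v)|\le C|M|+C\tau^2E\quad\text{entrywise}.
\]
Step 3 implies $\|M_{B_i}\|_\F^2\le C\sqrt{d\log n}/k$ for all $i$, and $\|M\|_\F^2\le C(\sqrt{nd}/k+nd\tau^4)$. Apply Proposition~\ref{prop:ineq} to $|M|$, using \eqref{eq:G2}. Since $d^2\tau^4\le\log^2(n)/k$, we obtain
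\[
\dist(P)^2\le\frac Ck\Big(\frac{Kd^{3/2}}{\sqrt n}+K\log^2n+\frac{\log n}{\log K}\sqrt{d\log n}\Big).
\]
If $\gamma>1/2$, then $K$ is constant and the first term dominates. If $\gamma<1/2$, then the first two terms are at most $\sqrt d$, and $\log(n)/\log K$ is constant. This proves both upper bounds. At $\gamma=1/2$, the bound is $O(\sqrt d\log^{3/2}(n)/k)$. \qed

\subsection{Lower Bound in Theorem~\ref{thm:ER}}

We use two skew-symmetric perturbations $M$, so that $P=E/2+M$ satisfies $P_{ij}+P_{ji}=1$. Both work for every $\gamma\in(0,1)$. To bound the separation, fix any $w\in\R^n$ and set
\[
W=\sF(w)-E/2,\qquad\Delta=\|M-W\|_2 .
\]
The matrix $W$ is skew-symmetric, and $W_{ij}$ has the sign of $w_i-w_j$. By Assumption~\ref{ass},
\begin{equation}\label{eq:W}
c\min\{1,|w_i-w_j|\}\le|W_{ij}|\le C\min\{1,|w_i-w_j|\}\quad\text{on }\cE .
\end{equation}

\noindent\textbf{One anomalous agent:} Choose a vertex $o$ uniformly at random. For $j\in N(o)$, let $M_{oj}=-M_{jo}=\eta\xi_j$, where the $\xi_j$ are independent uniform signs and $\eta^2=\sqrt{\log(n)/d}/(12k)$. All other entries are zero. Two copies choose the same vertex with probability $1/n$, and otherwise share at most one undirected edge. Thus
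\[
\E\exp(4k\langle M,M'\rangle)\le\frac1n\exp(64dk^2\eta^4)+\exp(8k\eta^2)\le\frac54
\]
for large $n$. By Chebyshev's inequality, $|\sum_j\xi_j|\le\sqrt{10d}$ with probability at least $4/5$. Assume this holds.

Let $z_i=F(w_i-w_o)-1/2$. Then $z_o=0$ and $z_j=-W_{oj}$ for $j\in N(o)$. Also, $|z_i-z_j|\le C|W_{ij}|$ on $\cE$ by \eqref{eq:W}. Each row of $M-W$ has $\ell^2$-norm at most $\Delta$, and hence $\ell^1$-norm at most $\sqrt{2d}\,\Delta$. It follows that
\[
\sum_j|W_{ij}|\le\sqrt{2d}\,\Delta+\eta\quad(i\ne o),\qquad\Big|\sum_jW_{oj}\Big|\le\sqrt{2d}\,\Delta+\eta\sqrt{10d}.
\]
So $\|\dv\nabla z\|_\infty\le C\sqrt d(\Delta+\eta)$, and Lemma~\ref{lem:osc} gives $\|z\|_\infty\le C(\Delta+\eta)/\sqrt d$. Row $o$ of $W$ therefore has $\ell^2$-norm at most $C(\Delta+\eta)$, whereas row $o$ of $M$ has $\ell^2$-norm at least $\eta\sqrt{d/2}$. These rows are within $\Delta$ of each other, so $\Delta\ge c\eta\sqrt d$ for large $n$. Since $w$ was arbitrary, Lemma~\ref{lem:second} gives $\rc^2\ge c\sqrt{d\log n}/k$.

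\medskip\noindent\textbf{A global pattern:} Partition $[n]$ into $I$ and $J$ with $\se(I,J)\ge|\cE|/4\ge nd/8$. Define $M$ on $I\times J$ by \eqref{eq:prior}, and extend it by $M_{ji}=-M_{ij}$. This doubles $\langle M,M'\rangle$, and \eqref{eq:chaos} still applies because $8k\eta^2\sqrt{\se(I,J)}\le1/2$. Since $\E\|M\one\|_2^2\le2\eta^2nd$, we have $\|M\one\|_2\le\eta\sqrt{10nd}$ with probability at least $4/5$. Assume this holds.

Translate $w$ so that $0$ is a median of its coordinates, and let $z$ be obtained by clipping $w$ to $[-1,1]$. The mean $\bar z$ is within one standard deviation of the median, so $\|z\|_2^2\le2\|z-\bar z\one\|_2^2$. By \eqref{eq:W} and \eqref{eq:G1},
\[
z^\T W\one=\frac12\sum_{(i,j)\in\cE}W_{ij}(z_i-z_j)\ge c\sum_{(i,j)\in\cE}(z_i-z_j)^2\ge cd\,\|z\|_2^2 .
\]
On the other hand, $z^\T W\one\le\|z\|_2(\|M\one\|_2+\Delta\sqrt n)$. Hence $\|z\|_2\le C\sqrt n(\eta\sqrt d+\Delta)/d$.

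Next, \eqref{eq:W} gives $|W_{ij}|\le C(|z_i|+|z_j|)$, and so
\[
\sum_{(i,j)\in\cE}|W_{ij}|\le Cd\sqrt n\,\|z\|_2\le Cn(\eta\sqrt d+\Delta).
\]
Evaluating $M=(M-W)+W$ on the restrictions of $\xi$ to $I$ and $J$, we find
\[
\frac{\eta nd}{8}\le\sum_{i\in I,\,j\in J}\xi_i\xi_jM_{ij}\le n\Delta+Cn(\eta\sqrt d+\Delta).
\]
Thus $\Delta\ge c\eta d$ for large $n$. Since $\eta^2\ge c/(k\sqrt{nd})$, Lemma~\ref{lem:second} gives $\rc^2\ge c\,d^{3/2}/(k\sqrt n)$. This completes the proof of Theorem~\ref{thm:ER}. \qed

\end{document}
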